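# Connected Anomalies under a Tree Shaped Prior: A Short Proof by Pruned Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu et al. showed that a monotone nonparametric scan statistic can be maximized over the connected subsets of an $N$-vertex tree in $O(N^4)$ time per significance level. They also showed that it can be approximated within a factor $(1+\epsilon)^L$ in $O(N^3/\epsilon)$ time per level, where $L$ is the depth. We derive both guarantees, for $0<\epsilon\le 1$, from one exact algorithm that takes $O(N^3)$ time per level. The algorithm enumerates connected sets and abandons a branch whenever a triple of counters repeats. Its proof consists of two short lemmas and a count of the triples. The statistic need not be monotone: we assume only that it depends on the level, the size of the set and the number of its significant vertices, and that it can be evaluated in constant time.

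**Index Terms**—Nonparametric scan statistic, connected subgraph, tree prior, enumeration.

## 1 Introduction

An outbreak that follows a river may raise the case counts of several adjacent counties without making any one of them conspicuous. A graph scan looks for such a pattern by giving each vertex a p-value and finding the connected set in which small p-values are most surprisingly frequent. To make this search tractable, Wu et al. [1], [2] restrict it to sets that are connected in a fixed spanning tree, called a *tree shaped prior*. Their main result [1, Theorem 3] gives an exact and an approximate guarantee for the restricted problem. This paper gives a simpler proof of these guarantees.

**Related Work.** The relevant methods form two groups.

1) **Bottom-up methods.** The proof in [1] uses monotonicity of the statistic to pass to budgeted subproblems. It solves a multiple-choice knapsack problem at every vertex with cited algorithms, and follows the approximation error through the levels of the tree. A shorter route comes from jumbled pattern matching. By merging tables at the vertices of a binarized tree, Gagie et al. [3] compute, for every size, the largest number of marked vertices in a connected set. This takes $O(N^2)$ time, or $O(N^2/\log^2N)$ with further work. They also show that every count between the smallest and the largest occurs, and Cicalese et al. [4] show how to retrieve a set with a given count.

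2) **Left-to-right methods.** Johnson and Niemi [5] and Cho and Shaw [6] solve the knapsack problem for subtrees containing a *prescribed* root. They scan the vertices in depth-first order, and either take a vertex or discard its whole branch. This is the work closest to ours, and the two moves used below are theirs. An unknown root can be handled by a separate run for each vertex, or by heavy-light decomposition, as in Kumabe et al. [7].

Listing subtrees is also classical [8]. So is searching from many sources in order of priority without clearing the marks, as in Cohen's reachability algorithm [9]. We combine that device with the two moves of [5], [6].

The contributions are as follows.

- **One table for all roots.** When the roots are tried in a suitable order, the first set to reach a cell of the table can stand in for every later one. We have not seen this observation in the work above, although it is elementary and may be folklore.
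- **A proof without optimization subproblems.** The search never compares two candidate sets. It needs no budgets, recurrence for optimal values, convolution or traceback.
- **Fewer hypotheses.** On a tree, both guarantees hold for every statistic of the form defined in Section 2, monotone or not, provided that it can be evaluated in constant time.

Section 2 states the problem, and Section 3 contains the entire proof. Section 4 compares it with the earlier arguments, and Section 5 concludes.

## 2 Nonparametric Graph Scan Statistics

Let $\mathcal T$ be a tree whose vertex set $\mathbb V$ has $N$ elements, and let $p:\mathbb V\to[0,1]$ assign the p-values. A vertex is *abnormal* at level $\alpha$ if $p(v)\le\alpha$. For $S\subseteq\mathbb V$, let $N(S)=|S|$, and let $N_\alpha(S)$ count the abnormal vertices of $S$. Let $\mathbb U$ consist of a given bound $\alpha_{\max}$ and the p-values below it. The problem is to find a pair $(\alpha,S)$ attaining

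$$
\max_{\alpha\in\mathbb U}\ \ \max_{\emptyset\ne S\subseteq\mathbb V,\ S\text{ connected in }\mathcal T}\ \phi\big(\alpha,N_\alpha(S),N(S)\big). \tag{1}
$$

Here $\phi$ is a real-valued function. As in [1], evaluating $\phi$ and operating on a machine word each count as one step.

Wu et al. require $\phi$ to increase with the number of abnormal vertices (P1) and to decrease with the number of normal vertices (P2). We use neither property. This matters for the Berk–Jones statistic in the form $N(S)\,\mathrm{KL}(N_\alpha(S)/N(S),\alpha)$. It vanishes when the abnormal fraction equals $\alpha$ and is positive on both sides, so it is not monotone.

## 3 Methodology

### 3.1 Problem Reformulation

Fix $\alpha$, and call $\sigma(S)=(N_\alpha(S),N(S))$ the *signature* of $S$. Sets with equal signatures have equal scores. It is therefore enough to collect connected sets until every signature of a connected set is represented.

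Root $\mathcal T$ anywhere, and number its vertices $1,\dots,N$ in depth-first preorder. Write $[i,j)=\{i,\dots,j-1\}$. The vertex $v$ and its descendants then form an interval

$$
D(v)=[v,e(v)),
$$

which we call the *branch* at $v$. A connected set with smallest vertex $r$ is contained in $D(r)$.

### 3.2 Enumeration Without Repeats

Round $r$ of Algorithm 1 grows sets from the vertex $r$. In a call Grow$(S,v)$, the vertices before $v$ have been decided, and $S\subseteq[r,v)$ consists of those that were chosen. The table $M$ is never cleared between rounds.

```
Algorithm 1: Pruned enumeration at level α
 1  M ← empty table with cells [v, a, n],
        2 ≤ v ≤ N+1,  0 ≤ a ≤ N,  1 ≤ n ≤ N
 2  for each vertex r, in non-increasing order of e(r), do   // round r
 3      Grow({r}, r+1)
 4  return a set in M of maximum score

 5  Procedure Grow(S, v)
 6      if M[v, σ(S)] is empty then
 7          M[v, σ(S)] ← S
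 8          if v < e(r) then
 9              Grow(S ∪ {v}, v+1)                           // take v
10              Grow(S, e(v))                                // skip D(v)
```

**Lemma 1.** *Every set stored in $M$ is connected.*

*Proof.* A round starts from $\{r\}$, so it suffices to show that the parent of $v$ lies in $S$ whenever line 9 is executed. At that point $r<v<e(r)$, so the parent lies in $[r,v)$. Along the chain of calls leading here, each vertex of $[r,v)$ was either put in $S$ or skipped as part of a branch $D(u)$ with $e(u)\le v$. Such a branch does not contain $v$, so it does not contain the parent of $v$. □

**Lemma 2.** *For every nonempty connected set $C$, some set stored in $M$ has signature $\sigma(C)$.*

*Proof.* Put $r=\min C$ and $C_v=C\cap[r,v)$. Say that a position $v>r$ is *reached* if the cell $M[v,\sigma(C_v)]$ is filled by the end of round $r$. Every call leaves its cell filled, so $r+1$ is reached, by line 3.

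Suppose that $v<e(r)$ is reached. Its cell was filled by a call Grow$(S,v)$ with $\sigma(S)=\sigma(C_v)$, in round $r$ or an earlier round. Call that round $r'$. The order in line 2 gives

$$
v<e(r)\le e(r'),
$$

so this call executed both line 9 and line 10.

- If $v\in C$, then $\sigma(S\cup\{v\})=\sigma(C_{v+1})$, because $v\notin S$. Hence $v+1$ is reached.
- If $v\notin C$, then $C$ misses $D(v)$, because every path from $D(v)$ to $r$ passes through $v$. Hence $C_{e(v)}=C_v$, and $e(v)$ is reached.

In both cases a larger position is reached. So some $v\ge e(r)$ is reached, and for that position $C_v=C$. □

### 3.3 Exact and Approximate Guarantees

**Theorem 1.** *Let $\mathcal T$ be a tree with $N$ vertices and depth $L$, and let $\phi$ be any real-valued function that can be evaluated in constant time. Running Algorithm 1 for each $\alpha\in\mathbb U$ and keeping the best output solves Problem (1) exactly in $O(|\mathbb U|\,N^3)$ time. In particular, both guarantees of [1, Theorem 3] hold:*

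1. ***Exact solution:*** *an optimum is found in $O(|\mathbb U|\,N^4)$ time.*
2. ***Approximate solution:*** *for $0<\epsilon\le1$, a $(1+\epsilon)^L$-approximate solution is found in $O(|\mathbb U|\,N^3/\epsilon)$ time.*

*Proof.* By Lemmas 1 and 2, the stored sets are connected and have exactly the signatures of the nonempty connected sets. Line 4 therefore returns an optimum for the given $\alpha$.

There are $N^2(N+1)$ cells. Only a call that fills a cell makes further calls, and it makes at most two. Hence there are at most $N+2N^2(N+1)$ calls. Represent $S$ by its signature and a linked list, where $S\cup\{v\}$ is a new node pointing to the list of $S$. Each call then takes constant time. Numbering and sorting the vertices, initializing $M$, and executing line 4 also fit within $O(N^3)$.

Statements 1 and 2 follow because an optimum meets every approximation factor, $N^3\le N^4$, and $N^3\le N^3/\epsilon$. □

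**Remark 1 (Scope).** Wu et al. state their theorem for their own procedure. We obtain its guarantees by replacing the inner routine, lines 6–9 of their Algorithm 1, with ours. The outer loops over levels and over a constant number of candidate trees can stay as they are, even when the tree depends on $\alpha$.

Since $M$ represents every signature, it also contains an exact solution of each feasible budgeted subproblem of [1], which maximizes $N_\alpha(S)$ subject to $N(S)-N_\alpha(S)\le K$. Statement 2 thus holds whether the factor is measured on the score or on that count. The range $\epsilon\le1$ is the usual convention, and any constant upper bound would do.

**Remark 2 (The order is needed).** Let vertex 1 have the children 2 and 3, with only vertex 3 abnormal. If round 2 were run first, it would put $\{2\}$ in $M[3,0,1]$ and stop, since $e(2)=3$. Round 1 would then find this cell occupied and never extend $\{1\}$ to $\{1,3\}$, the only connected set with signature $(1,2)$.

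## 4 Comparison with Earlier Arguments

The table lists what each route needs in order to prove the two guarantees. The middle rows are our adaptations of the cited algorithms to Problem (1).

| Route | Use of monotonicity | Core of the argument | Recovering the set | Time per level |
|---|---|---|---|---|
| Wu et al. [1] | Reduction to budgets | Tree recurrence, two cited knapsack algorithms, error propagation | Traceback | $O(N^4)$ or $O(N^3/\epsilon)$ |
| Merging [3] | Reduction to the best count for each size | Binarization, max-plus convolution, summation of merge costs | Traceback | $O(N^2)$ |
| Left-to-right [5], [6] | Reduction to budgets | Take or skip, recurrence for optimal values, one table per root | Traceback | $O(N^3)$ |
| This paper | None | Take or skip, one ordering of the roots | Already stored | $O(N^3)$ |

Each earlier route first turns the scan into a family of optimization problems, then justifies a recurrence for their values, and finally reconstructs a solution. In our proof the only step beyond the enumeration itself is the inequality $e(r)\le e(r')$.

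The earlier routes need more work to drop monotonicity. The merging route needs minimum counts as well as maximum counts, together with the exchange argument of [3], [4]. The left-to-right route could record all signatures instead of optimal values, but separate tables for the roots would then cost $O(N^4)$, which misses the bound in statement 2. Sharing the table removes the extra factor.

The gain is in simplicity rather than speed. The merging route is faster, and Algorithm 1 uses $O(N^3)$ memory.

## 5 Conclusion and Future Work

For any statistic of the form in (1) that can be evaluated in constant time, the optimum on a tree can be found by enumerating connected sets and never expanding the same position and signature twice. This gives both guarantees of Wu et al. with a single self-contained argument. We do not know whether an equally short argument can share work between significance levels and so remove the factor $|\mathbb U|$.
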